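\documentclass[a4paper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\e}{\epsilon}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\DeclareMathOperator{\uncut}{uncut}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\Inf}{Inf}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Bits}{Bits}
\DeclareMathOperator{\Noise}{Noise}
\DeclareMathOperator{\Wall}{Wall}
\DeclareMathOperator{\Block}{Block}
\DeclareMathOperator{\Tr}{Tr}

\title{No Constant-Factor Clustering Oracles for Signed Graphs\\ in Sublinear Time}
\author{Claude}
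\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that a graph with positive and negative edges can be split into two clusters so that only $\e n$ edges disagree with the split. Can a sublinear time oracle give access to a clustering with $O(\e n)$ disagreements, if nothing is assumed about the expansion of the clusters? We show that it cannot, whatever the constant in the $O(\cdot)$.

Our main result is that for every $C$ there is an $\e>0$ such that, for infinitely many $n$, it takes $\Omega(n)$ queries to distinguish graphs of maximum degree $3$ that become bipartite after $\e n$ edge deletions from those that need $C\e n$ deletions. The bound is unconditional and also holds for quantum algorithms. Thus bipartiteness, which is testable with $\widetilde O(\sqrt n)$ queries, has no sublinear tolerant tester with any constant ratio. The same instances show that sum-of-squares relaxations of Min-UnCut have integrality gap at least $C$ up to degree $\Omega(n)$. The hidden constants depend on $C$. We do not obtain lower bounds for the conductance of unsigned graphs.

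The main technical contribution is a local reduction of linear size whose gap is an arbitrarily large constant. It encodes labels by halfspaces on the faces of a high-dimensional expander. Its analysis rests on the observation that a set built from chambers of the arrangement of hyperplanes with $\pm1$ normals has no influential coordinate unless its boundary is large.
\end{abstract}

\tableofcontents

\section{Introduction}

A clustering oracle reads a small part of a graph and then reports the cluster of any requested vertex. Gluch, Kapralov, Lattanzi, Mousavifar and Sohler~\cite{GKLMS} built such an oracle for graphs made of $k$ expanders of comparable size, with inner conductance $\varphi$ and outer conductance $\e$. It runs in time about $n^{1/2+O(\e/\varphi^2)}$. For fixed $k$ and $\varphi$ its error is $O(\e)$, which is proportional to the noise in the input. Later work improved the dependence on $k$ and the robustness~\cite{SP,KKW,KK}. Related ideas give sublinear algorithms for nearly bipartite graphs and nearly satisfiable linear equations~\cite{PY,JK}.

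All of these guarantees deteriorate as $\varphi\to0$. Spectral algorithms are expected to behave this way, because of the square root in Cheeger's inequality. This does not explain whether other algorithms must do so too, and it leads to the following question.

\begin{center}
\fbox{\parbox{0.88\textwidth}{\centering
Can a sublinear time clustering oracle have cost proportional to the noise in the input, with no assumption on expansion?}}
\end{center}

We study the question for \emph{signed} graphs. A positive edge asks for its endpoints to be in the same cluster, and a negative edge asks for them to be separated. With two clusters and only negative edges, the optimal cost is the distance of the graph from bipartiteness, also called Min-UnCut.

There are two reasons to hope for a positive answer. Without noise, bipartiteness can be tested with $\widetilde O(\sqrt n)$ queries on every bounded degree graph~\cite{GR}. With noise, Peng and Yoshida~\cite{PY} distinguish relative cost $\e$ from relative cost $O(\e/\varphi^2)$ in sublinear time on graphs of conductance $\varphi$. We show that these two results have no common extension.

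\begin{theorem}[Informal]
For every constant $C$, approximating the Min-UnCut value of a bounded degree graph within a factor $C$ takes $\Omega(n)$ queries for infinitely many $n$, even if a small constant additive error per vertex is allowed. The same bound holds for $C$-approximate clustering oracles for signed graphs, and for the degree of sum-of-squares relaxations of Min-UnCut.
\end{theorem}

\paragraph{Main challenges and comparison to earlier lower bounds.}
Earlier query lower bounds are of two kinds. Yoshida~\cite{Yos} and Chiplunkar et al.~\cite{CKKMP} plant a noisy solution in a random graph. This gives a large ratio as the noise tends to zero, but the exponent of their lower bound then tends to $1/2$. The loss is unavoidable on expanders, by~\cite{PY}.

Bogdanov, Obata and Trevisan~\cite{BOT} start from linear equations that cannot be refuted locally, and apply gadget reductions. This gives $\Omega(n)$ lower bounds, including one for approximating Max-Cut beyond $16/17$. However, the ratio for Min-UnCut is then a fixed small constant. For a natural class of gadgets it cannot exceed about $2.54$~\cite{HHMOW}. The linear degree sum-of-squares bounds obtained through gadgets from~\cite{Gri,Sch,Tul} have the same limitation. To our knowledge, in neither model was a linear lower bound known for every constant ratio.

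\paragraph{Comparison to recent NP-hardness results.}
Recent preprints prove that Uniform Sparsest Cut is NP-hard to approximate within every constant factor, and that Max-Cut is NP-hard beyond the Goemans--Williamson ratio~\cite{OAIa,OAIb}. NP-hardness alone does not answer our question. A reduction that maps size $N$ to size $N^c$ turns a linear lower bound into a bound of $n^{1/c}$. The distinction is real for problems of this kind: nearly satisfiable Unique Games have subexponential algorithms~\cite{ABS}, so their difficulty cannot persist at linear scale. Our results show that, for queries and for sum-of-squares, the difficulty of Min-UnCut does persist.

\paragraph{Our contributions: a linear query lower bound.}
We use the bounded degree model, in which a query returns the adjacency list of a vertex. Let $\uncut(G)$ be the least number of edges whose deletion makes $G$ bipartite.

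\begin{theorem}[Query lower bound]\label{thm:query}
For every $C\ge1$ there are $\e,\alpha>0$ such that the following holds for infinitely many $n$. Consider a randomized or quantum algorithm that, on $n$-vertex graphs $G$ of maximum degree $3$, distinguishes $\uncut(G)\le\e n$ from $\uncut(G)\ge C\e n$ with probability at least $2/3$. Then it makes at least $\alpha n$ queries.
\end{theorem}

\paragraph{Our results: clustering oracles and convex relaxations.}
A \emph{disagreement} of a clustering is a positive edge between two clusters or a negative edge inside a cluster.

\begin{definition}[Clustering oracle]
A $(P,Q)$-\emph{oracle} is given query access to a signed graph and a random seed. It makes at most $P$ queries in preprocessing. After that, given any vertex, it returns the name of a cluster using at most $Q$ queries. The answer depends only on the graph, the seed and the vertex. The number of clusters is not restricted.
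\end{definition}

\begin{theorem}[Oracle lower bound]\label{thm:oracle}
For every $C\ge1$ there are $\e,\alpha>0$ such that the following holds for infinitely many $n$. Consider the $n$-vertex signed graphs of maximum degree $4$ that split into two clusters of size $n/2$ with at most $\e n$ disagreements. If a $(P,Q)$-oracle produces on each of them, with probability at least $9/10$, a clustering with at most $C\e n$ disagreements, then $P+Q\ge\alpha n$.
\end{theorem}

A \emph{pseudo-expectation of degree $\ell$} is a linear functional $\pE$ on the functions $\{\pm1\}^n\to\R$ of degree at most $\ell$, such that $\pE1=1$ and $\pE f^2\ge0$ whenever $\deg f\le\ell/2$. The sum-of-squares relaxation of degree $\ell$ minimizes over these functionals.

\begin{theorem}[Integrality gap]\label{thm:sos}
For every $C\ge1$ there are $\e,\alpha>0$ such that, for infinitely many $n$, some $n$-vertex graph $G$ of maximum degree $3$ has $\uncut(G)\ge C\e n$ and admits a pseudo-expectation of degree at least $\alpha n$ with
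\[
\pE\sum_{uv\in E(G)}\frac{1+z_uz_v}{2}\le\e n .
\]
\end{theorem}

\begin{remark}
In all three theorems $\e$ decreases very quickly with $C$, so we do not show that the full square root loss of spectral algorithms is necessary. The signs are also essential to our proof; see Remark~\ref{rem:unsigned}. Whether the oracle of~\cite{GKLMS} for unsigned graphs extends from $\e\ll\varphi^2$ to $\e\ll\varphi$ is not settled here.
\end{remark}

\paragraph{Other related work.}
Several ingredients are borrowed. The starting equations come from a Tanner code~\cite{SS}. High-dimensional expanders were used in place of direct products by Dinur and Kaufman~\cite{DK}, and for sum-of-squares lower bounds in~\cite{DFHT,HL}. Encoding assignments by real linear forms goes back to Khot and Moshkovitz~\cite{KM}, who identified strategies with a few influential coordinates as the obstacle. Our wall test uses the principle that identifying points of a parameter space restricts the directions of the boundary of a cut. We believe that this principle also appears in~\cite{OAIa,OAIc}, and we claim no priority for it. Lemma~\ref{lem:fourth} is an instance of the invariance principle~\cite{MOO}, and Lemma~\ref{lem:heavy} follows the method of~\cite{KKL,Fri}.

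\section{Preliminaries}\label{sec:prelim}

\paragraph{Functions on product spaces.}
We consider functions of finitely many independent variables of three kinds: \emph{selectors} $r_1,\dots,r_k$, each uniform on $[R]$, standard Gaussians, and uniform signs. Norms of functions are $L_2$ norms. For each selector fix an orthonormal basis $Y_{l,1},\dots,Y_{l,R-1}$ of the mean zero functions of $r_l$.

An orthonormal basis of the whole space consists of products of Hermite polynomials in the Gaussians, distinct signs, and at most one $Y_{l,i}$ for each $l$. The \emph{degree} of such a product is its total Hermite degree plus the number of signs and selectors in it. We write $f^{\le d}$ for the projection of $f$ onto degree at most $d$.

For a set $B$ of variables let $\E_B$ denote averaging over $B$, and put
\[
\Inf_B(f)=\|f-\E_Bf\|^2 .
\]
This is the sum of the squared coefficients of the basis functions that involve $B$. It is therefore monotone and subadditive in $B$. If $f$ takes values $\pm1$, it is twice the probability that resampling $B$ changes $f$. We abbreviate $\Inf_{\{r_l\}}$ to $\Inf_l$.

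\begin{fact}[Hypercontractivity, {\cite[Chapters 9--11]{OD}}]\label{fact:hyp}
If $f$ has degree at most $d$, then $\E f^4\le(9R)^d\|f\|^4$. If in addition $f$ involves no selectors, then $\E f^4\le9^d\|f\|^4$.
\end{fact}

The next lemma moves the dependence on $R$ into an error term.

\begin{lemma}\label{lem:fourth}
If $f$ has degree at most $d$ and $\|f\|\le1$, then
\[
\E f^4\le9^d\|f\|^4+10(9R)^d\sum_{l=1}^k\Inf_l(f)^{3/2}.
\]
\end{lemma}
\begin{proof}
Replace the vectors $(Y_{l,i})_i$ by fresh standard Gaussian vectors, one $l$ at a time. At step $l$ write the current function as $U+V$, where $V=\sum_iY_{l,i}V_i$ and $U,V_i$ do not involve $r_l$. Both before and after the replacement, $\|U\|\le1$, $\|V\|^2=\Inf_l(f)\le1$ and
\[
\E(U+V)^4=\E U^4+6\,\E\Big[U^2\sum_iV_i^2\Big]+4\,\E[UV^3]+\E V^4 .
\]
The first two terms do not change. By H\"older's inequality and Fact~\ref{fact:hyp}, the last two have total absolute value at most $5(9R)^d\Inf_l(f)^{3/2}$ in each case. After $k$ steps no selectors remain, and the second part of Fact~\ref{fact:hyp} applies.
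\end{proof}

\paragraph{High-dimensional expanders.}
In a \emph{$D$-partite complex} every vertex has one of $D$ types. The complex is given by its \emph{top faces}, each of which contains one vertex of every type. A \emph{face} is a subset of a top face. Random top faces are always uniform.

The \emph{link graph} of a face $S$ has as vertices the $u\notin S$ for which $S\cup\{u\}$ is a face. The weight of a pair of distinct vertices $u,v$ is the number of top faces that contain $S\cup\{u,v\}$.

\begin{theorem}[Kaufman and Oppenheim~\cite{KO}]\label{thm:KO}
For every $D\ge3$ and $\lambda>0$ there are a constant $\Delta$ and arbitrarily large $D$-partite complexes with the following properties. Every vertex lies in at most $\Delta$ top faces. The type-preserving automorphisms act transitively on top faces. For every face with at most $D-2$ vertices, including the empty face, the random walk on its link graph has second largest eigenvalue at most $\lambda$.
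\end{theorem}

Call random variables $X,Y$ \emph{$\gamma$-uncorrelated} if $\E[f(X)h(Y)]\le\gamma\|f\|\|h\|$ for all mean zero $f,h$. The following consequence is known (see~\cite{DD,GLL}); we include its short proof.

\begin{lemma}\label{lem:corr}
Let $S,I,J$ be disjoint sets of types in such a complex. Condition a random top face on any value of its vertices with types in $S$. Then its part with types in $I$ and its part with types in $J$ are $D^2\lambda$-uncorrelated.
\end{lemma}
\begin{proof}
First let $I=\{i\}$ and $J=\{j\}$, and let $f,h$ have mean zero and norm one. Consider the function on the link graph that equals $f$ on type $i$, equals $h$ on type $j$, and vanishes elsewhere. It has mean zero and Rayleigh quotient $\E[fh]/(D-|S|-1)$. Hence $\E[fh]\le D\lambda$.

Next suppose that $X$ and $Y_j$ are $\kappa$-uncorrelated given any value of $Y_1,\dots,Y_{j-1}$, for every $j\le p$. Write a mean zero $h(Y_1,\dots,Y_p)$ as the sum of its martingale differences $h_j$. Then
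\[
\E[fh]\le\kappa\|f\|\sum_j\|h_j\|\le\kappa\sqrt p\,\|f\|\|h\| .
\]
Apply this once to enlarge $J$ and once more to enlarge $I$.
\end{proof}

\section{Technical overview}\label{sec:overview}

We start from linear equations on the edges between two types of vertices of the complex. These vertices are called \emph{sites}. It takes linearly many queries to tell a satisfiable system from one in which only a tiny fraction of the equations can be satisfied. The remaining vertices are \emph{observers}. An observer sees the labels of all sites adjacent to it.

Take $k$ observers that form a face. Let observer $l$ hash what it sees to a random bit $b_l$, and consider $\sgn\sum_lt_lb_l$ with Gaussian weights $t_l$. Our instance has a Boolean variable for each such function of the labels. There are only linearly many of them, because the complex has bounded degree.

A solution of the equations gives an assignment with two properties. It is stable when a small fraction of the observers is replaced. It also reads only those entries of the hash tables that match one labeling of the sites seen by all $k$ observers. The \emph{noise test} and the \emph{block test} check these properties.

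\subsection{The obstacle, and the wall test}

The two tests are not enough. An assignment can elect one of the $k$ observers, for example the one with the least random priority. It can then solve the equations near that observer and answer according to this local solution. The election is stable under noise, and local solutions exist even when the system is far from satisfiable.

To exclude elections we use the fact that a variable records only the Boolean function $b\mapsto\sgn\langle t,b\rangle$, and not $t$ itself. An assignment can therefore change only when $t$ crosses a \emph{wall} $\langle t,b\rangle=0$ with $b\in\{\pm1\}^k$. The \emph{wall test} charges for the total area on which it changes. A solution pays for exactly one wall.

Every wall makes the same angle with every coordinate axis. So bounded area forces \emph{every} $t_l$ to have influence $O(1/\sqrt k)$. At $t_l=0$ observer $l$ disappears from the variable, and hence its identity has influence $O(1/\sqrt k)$ as well.

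\subsection{From small influences to a global labeling}

We work inside a \emph{table}, a larger face that offers $R$ choices for each of the $k$ observers. The observers of a table form an exact product space. There we show that some labeling of the commonly seen sites has influence at least a constant $\theta$. Because of the wall test, $\theta$ does not depend on $R$. In the election example it would be about $1/R$.

Now fix a site $w$ in the link of the table. The vector of influences of its labels is an average over groups of $R$ disjoint selections of observers. Given $w$, disjoint selections are nearly uncorrelated. The vector is therefore typically within $O(1/\sqrt R)$ of one that depends on $w$ alone. For $R\gg1/\theta^2$ this gives every site a short list of labels, and the lists satisfy a constant fraction of the equations.

\section{Equations that cannot be refuted locally}\label{sec:base}

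We first fix all parameters. Given an integer $K\ge1$, let
\begin{equation}\label{eq:params}
d=256K^2,\quad \delta=\frac1d,\quad \theta=\frac{1}{2^{11}K^39^dd},\quad
R=\Big\lceil\frac{256K}{\theta^2}\Big\rceil,\quad
\rho=\frac1{16}\Big(\frac{\theta}{64K}\Big)^2,\quad
\gamma=\min\Big\{\frac1R,\frac\rho4\Big\}.
\end{equation}
Choose $k\ge2$ so large that
\begin{equation}\label{eq:k}
10(9R)^dd^2\big(4K/\sqrt k\big)^{1/2}\le2^{-11}K^{-3}.
\end{equation}
Take a sufficiently large complex from Theorem~\ref{thm:KO} with $D=kR+2$ and $\lambda=\gamma/D^2$. Let $m$ be its number of top faces. From now on, ``bounded'' means bounded by a function of $K$.

Name the types $\mathsf A$, $\mathsf B$, and $(l,j)$ for $l\in[k]$, $j\in[R]$. Vertices of types $\mathsf A$ and $\mathsf B$ are \emph{sites}, and all others are \emph{observers}. Let $E$ be the set of faces that consist of two sites. By transitivity $E$ is a biregular bipartite graph, and a random top face contains a uniformly random edge of $E$. The degrees satisfy $\deg w\le\Delta$, and $m\le\Delta|E|$.

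Let $\F$ be a field of characteristic $2$ and size $q\ge\max\{\Delta,4^{1/\rho}\}$. At each site $w$, assign distinct elements of $\F$ to the edges of $E$ at $w$. A \emph{label} of $w$ is a polynomial $x_w$ over $\F$ of degree less than $\lfloor\rho\deg w\rfloor$. We write $x_w(e)$ for its value at the element assigned to $e$. For $\beta\in\F^E$ consider the equations
\[
(Ax)_e:=x_w(e)+x_{w'}(e)=\beta_e\qquad(e=ww'\in E).
\]
Let $\val(\beta)$ be the largest fraction of them satisfied by one labeling $x$. Put $m_0=\rho^2|E|/4$, and write $|y|$ for the number of nonzero entries of $y\in\F^E$.

\begin{lemma}\label{lem:base}
The following hold.
\begin{enumerate}
\item If $|y|\le m_0$, the linear form $x\mapsto\langle y,Ax\rangle$ depends on the labels of at least $|y|/(2\Delta)$ sites.
\item For a uniformly random labeling $x$, any set of at most $m_0$ entries of $Ax$ is uniformly distributed. In particular, any set of at most $m_0$ equations has a solution, for every $\beta$.
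\item A uniformly random $\beta$ has $\val(\beta)\le3\rho$ with probability at least $1-2^{-|E|}$.
\end{enumerate}
\end{lemma}
\begin{proof}
\textbf{Item 1.} Let $\mu=|y|/|E|\le\rho^2/4$. Call a site $w$ crowded if more than $\rho\deg w$ of its edges lie in the support of $y$. At most a $\mu/\rho$ fraction of the sites of each type are crowded. By Lemma~\ref{lem:corr}, the fraction of edges with two crowded endpoints is at most
\[
\mu^2/\rho^2+\gamma\mu/\rho\le\mu/2 .
\]
So at least $|y|/2$ edges of the support have an endpoint that is not crowded. There are at least $|y|/(2\Delta)$ such endpoints. At each of them the form is a nontrivial combination of at most $\lfloor\rho\deg w\rfloor$ evaluations of $x_w$. By interpolation it depends on $x_w$.

\textbf{Item 2.} By item 1, any set of at most $m_0$ rows of $A$ is linearly independent.

\textbf{Item 3.} There are at most $q^{2\rho|E|}$ labelings. Each satisfies more than $3\rho|E|$ equations with probability at most $2^{|E|}q^{-3\rho|E|}$. Take a union bound and use $q^\rho\ge4$.
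\end{proof}

\section{The reduction and its analysis}\label{sec:reduction}

In this section we turn $\beta$ into a weighted system of constraints on pairs of Boolean variables. The main results are Lemma~\ref{lem:complete}, which gives cost at most $3$ when the equations are satisfiable, and Proposition~\ref{prop:sound}, which gives cost more than $K$ when $\val(\beta)\le3\rho$.

\subsection{The variables and the three tests}

For an observer $v$, let $N(v)$ be the set of sites $w$ for which $\{v,w\}$ is a face. It has at most $2\Delta$ elements. Let $\Sigma_v$ be the set of labelings of $N(v)$ that satisfy every equation with both endpoints in $N(v)$. It is nonempty by Lemma~\ref{lem:base}, because the complex is large. For a nonempty set $U$ of observers define
\[
N(U)=\bigcap_{v\in U}N(v),\qquad \Bits(U)=\{(v,s):v\in U,\ s\in\Sigma_v\}.
\]
If $\pi$ is a labeling of a set $S\subseteq N(U)$, its \emph{block} is
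\[
B_U(\pi)=\{(v,s)\in\Bits(U):s|_S=\pi\}.
\]
For fixed $S$ the blocks partition $\Bits(U)$; some may be empty. A smaller $S$ gives a coarser partition.

\begin{definition}[Assignments]\label{def:assign}
A \emph{triple} $(U,g,h)$ consists of a nonempty face $U$ of observers, a map $g:\Bits(U)\to\{\pm1\}$, and an odd function $h:\{\pm1\}^U\to\{\pm1\}$. An \emph{assignment} is a function $F$ from triples to $\{\pm1\}$ that obeys two rules.
\begin{enumerate}
\item[(i)] If $h$ does not depend on coordinate $v$, then deleting $v$ from $U$, $g$ and $h$ does not change $F$.
\item[(ii)] $F(U,-g,h)=-F(U,g,h)$.
\end{enumerate}
\end{definition}

An odd function depends on some coordinate. So every triple reduces under (i) to a unique triple in which $h$ depends on all of $U$. We create one Boolean variable for each pair $(U,\pm g,h)$ of reduced triples. Every triple is then a literal, and assignments are exactly the settings of the variables.

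Write a top face as $(w,w',T)$, where $w,w'$ are its sites and $T=(T_{l,j})$ is its \emph{table} of observers. For $r\in[R]^k$ let $T_r=(T_{1,r_1},\dots,T_{k,r_k})$. For $t\in\R^k$ let $h_t(b)=\sgn\langle t,b\rangle$. This is an odd function on $\{\pm1\}^k$ whenever $t$ lies on none of the $2^{k-1}$ \emph{walls} $b^\perp$, $b\in\{\pm1\}^k$. Define
\[
F_T(r,t,g)=F\big(T_r,\ g|_{\Bits(T_r)},\ h_t\big).
\]
Unless stated otherwise, $r$ is uniform, $t$ is a standard Gaussian vector, and $g$ is a uniform map from $\Bits(T)$ to $\{\pm1\}$. Thus $F_T$ is a function on a product space as in Section~\ref{sec:prelim}.

\paragraph{Noise test.} Obtain $r'$ and $g'$ by resampling each entry of $r$ and $g$ independently with probability $\delta$. Let $t'$ be a standard Gaussian vector that is $(1-\delta)$-correlated with $t$. Set
\[
\Noise_T=\delta^{-1/2}\Pr\big[F_T(r,t,g)\ne F_T(r',t',g')\big].
\]

\paragraph{Wall test.} For a wall $b^\perp$, let $t$ be a standard Gaussian vector of that hyperplane. Almost surely it lies on no other wall. Write $t^\pm=t\pm sb$ for a sufficiently small $s>0$. Set
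\[
\Wall_T=\sum_{\text{walls }b^\perp}\ \Pr_{r,g,\,t\in b^\perp}\big[F_T(r,t^+,g)\ne F_T(r,t^-,g)\big].
\]

\paragraph{Block test.} For a labeling $\pi$ of $N(T_r)$, obtain $g^\pi$ by resampling $g$ on $B_{T_r}(\pi)$. Set
\[
\Block_T=\E_r\sum_{\pi}\Pr_{t,g,g^\pi}\big[F_T(r,t,g)\ne F_T(r,t,g^\pi)\big].
\]

Let $\cost_T(F)=\Noise_T+\Wall_T+\Block_T$, and let $\cost(F)$ be its average over top faces.

\subsection{Completeness}

Let $x$ be a labeling of the sites. Put $x^v=x|_{N(v)}$ if this lies in $\Sigma_v$, and otherwise let $x^v$ be a fixed element of $\Sigma_v$. Define
\[
F^x(U,g,h)=h\big((g(v,x^v))_{v\in U}\big).
\]
This obeys both rules of Definition~\ref{def:assign}.

\begin{lemma}\label{lem:complete}
If $x$ satisfies all equations inside $\bigcup_{v\in T}N(v)$, then $\cost_T(F^x)\le3$.
\end{lemma}
\begin{proof}
We have $F^x_T=\sgn\langle t,b\rangle$, where $b_l=g(v,x|_{N(v)})$ for $v=T_{l,r_l}$.

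In the noise test, let $b'$ be the corresponding vector for $(r',g')$. Given $b$ and $b'$, the Gaussians $\langle t,b\rangle$ and $\langle t',b'\rangle$ have correlation $\kappa=(1-\delta)\langle b,b'\rangle/k$. Their signs differ with probability $\arccos(\kappa)/\pi\le\sqrt{(1-\kappa)/2}$. Since $\E\kappa\ge(1-\delta)^3\ge1-3\delta$, Jensen's inequality gives $\Noise_T\le\sqrt{3/2}$.

For fixed $r$ and $g$, the function changes across the wall $b^\perp$ and across no other. So $\Wall_T=1$.

All $k$ entries of $g$ that are read lie in the block of $x|_{N(T_r)}$. Resampling this block changes the value with probability $1/2$, and resampling any other block changes nothing. So $\Block_T=1/2$.
\end{proof}

\subsection{The wall test makes every selector uninfluential}

\begin{lemma}\label{lem:wall}
For every assignment $F$, every table $T$ and every $l\in[k]$,
\[
\Inf_l(F_T)\le\frac{2\Wall_T}{\sqrt k}.
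\]
\end{lemma}
\begin{proof}
Let $t^0$ be $t$ with coordinate $l$ set to zero, and let $t_{-l}$ denote the other coordinates. Almost surely $t^0$ lies on no wall. The function $h_{t^0}$ ignores coordinate $l$. By rule (i), $F_T(r,t^0,g)$ does not depend on $r_l$. Since $\E_{r_l}F_T$ is the closest function to $F_T$ with this property,
\begin{equation}\label{eq:inf}
\Inf_l(F_T)\le4\Pr\big[F_T(r,t,g)\ne F_T(r,t^0,g)\big].
\end{equation}

Fix $r$ and $g$. Let $J_b\subseteq b^\perp$ be the set of points at which $F_T(r,\cdot,g)$ differs on the two sides of the wall. For almost every $t_{-l}$, the line through $t^0$ in direction $l$ meets the walls in distinct points $P_b$. Let $s_b$ be the $l$-th coordinate of $P_b$.

If the values at $t$ and $t^0$ differ, the segment between them contains a point $P_b\in J_b$. Given $t_{-l}$, the segment reaches $P_b$ with probability $\Pr[t_l\ge|s_b|]\le\frac12e^{-s_b^2/2}$. The probability that the values differ is therefore at most
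\[
\frac12\sum_{\text{walls }b^\perp}\int_{\R^{k-1}}\mathbf 1[P_b\in J_b]\;(2\pi)^{-(k-1)/2}e^{-\|P_b\|^2/2}\,dt_{-l}.
\]
All coordinates of the unit normal of $b^\perp$ have absolute value $1/\sqrt k$. So the area element of the wall is $\sqrt k\,dt_{-l}$, and each integral equals $\Pr_{t\in b^\perp}[t\in J_b]/\sqrt k$. Averaging over $r$ and $g$ bounds the probability in~\eqref{eq:inf} by $\Wall_T/(2\sqrt k)$.
\end{proof}

\subsection{A table of small cost has an influential block}

\begin{lemma}\label{lem:heavy}
If $\cost_T(F)\le2K$, then some labeling $\pi$ of $N(T)$ has $\Inf_{B_T(\pi)}(F_T)\ge\theta$.
\end{lemma}
\begin{proof}
Let $\pi$ range over the labelings of $N(T)$. Write
\[
L_\pi=F_T-\E_{B_T(\pi)}F_T,\qquad I_\pi=\|L_\pi\|^2,\qquad f_\pi=L_\pi^{\le d}.
\]
For fixed $r$, only the bits of $T_r$ matter. Since $N(T)\subseteq N(T_r)$, the present blocks restrict to a coarsening of those in the block test. By subadditivity,
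\begin{equation}\label{eq:sumI}
\sum_\pi I_\pi\le2\Block_T\le4K .
\end{equation}

\textbf{Step 1: low degree.} The noise multiplies a basis function of degree $j$ by $(1-\delta)^j$. Also $(1-\delta)^d\le1/e$. Hence
\[
(1-1/e)\,\|F_T-F_T^{\le d}\|^2\le2\sqrt\delta\,\Noise_T\le\tfrac14 ,
\]
and so $\|F_T^{\le d}\|^2\ge1/2$. By rule (ii), every basis function that appears in $F_T$ contains an entry of $g$. One of degree at most $d$ therefore meets between $1$ and $d$ blocks. This gives
\begin{equation}\label{eq:sumf}
\tfrac12\le\sum_\pi\|f_\pi\|^2\le d .
\end{equation}

\textbf{Step 2: large fourth moments.} Since $F_T$ takes values $\pm1$, we have $\E|L_\pi|=\E L_\pi^2=I_\pi$. It follows that $\E|L_\pi|^{4/3}\le I_\pi$. H\"older's inequality, with~\eqref{eq:sumI} and~\eqref{eq:sumf}, gives
\[
\tfrac12\le\sum_\pi\E[L_\pi f_\pi]\le(4K)^{3/4}\Big(\sum_\pi\E f_\pi^4\Big)^{1/4}.
\]
Thus $\sum_\pi\E f_\pi^4\ge2^{-10}K^{-3}$.

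\textbf{Step 3: removing the selectors.} The expansion of $f_\pi$ is a part of that of $F_T$. So Lemma~\ref{lem:wall} gives $\Inf_l(f_\pi)\le4K/\sqrt k$ for all $l$. Moreover,
\[
\sum_\pi\sum_l\Inf_l(f_\pi)\le d\sum_\pi\|f_\pi\|^2\le d^2 .
\]
Apply Lemma~\ref{lem:fourth} to each $f_\pi$ and add up. By~\eqref{eq:k} the error terms sum to at most $2^{-11}K^{-3}$. Therefore
\[
2^{-11}K^{-3}\le9^d\sum_\pi\|f_\pi\|^4\le9^dd\,\max_\pi\|f_\pi\|^2\le9^dd\,\max_\pi I_\pi ,
\]
which is the claim.
\end{proof}

\subsection{Decoding a global labeling}

\begin{proposition}\label{prop:sound}
If some assignment $F$ has $\cost(F)\le K$, then $\val(\beta)\ge4\rho$.
\end{proposition}
\begin{proof}
Let $(w,w',T)$ be a random top face. For $r\in[R]^k$ and a label $a$ of $w$, let $p_r(a)\in[0,1]$ be the influence of the block $B_{T_r}(w\mapsto a)$ on the function $F_T(r,\cdot,\cdot)$. The vector $p_r$ depends only on $w$ and $T_r$. By subadditivity,
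\begin{equation}\label{eq:p}
\E\,\E_r\|p_r\|_2^2\le\E\,\E_r\|p_r\|_1\le2\,\E\Block_T\le2K .
\end{equation}
Put $p_{T,w}=\E_rp_r$ and $\bar p_w=\E[p_{T,w}\mid w]$. Then $p_{T,w}(a)=\Inf_{B_T(w\mapsto a)}(F_T)$.

\textbf{Step 1: $p_{T,w}$ is close to $\bar p_w$.} Let $Z_r=p_r-\E[p_r\mid w]$. If $r$ and $r'$ differ in every coordinate, then $T_r$ and $T_{r'}$ have disjoint sets of types. Apply Lemma~\ref{lem:corr} given $w$, to each label separately. This yields
\[
\E\langle Z_r,Z_{r'}\rangle\le\tfrac\gamma2\big(\E\|Z_r\|_2^2+\E\|Z_{r'}\|_2^2\big).
\]
Let $r+i$ be the result of adding $i$ to every coordinate of $r$ modulo $R$. Any two of these $R$ shifts differ in every coordinate. By Jensen's inequality and~\eqref{eq:p},
\begin{equation}\label{eq:conc}
\E\|p_{T,w}-\bar p_w\|_2^2\le\E_r\E\Big\|\frac1R\sum_{i=1}^RZ_{r+i}\Big\|_2^2
\le\Big(\frac1R+\gamma\Big)\E_r\E\|Z_r\|_2^2\le\frac{4K}R .
\end{equation}
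The same definitions and bounds apply to $w'$.

\textbf{Step 2: short lists.} Give each site $u$ the list $\mathcal L_u=\{a:\bar p_u(a)\ge\theta/2\}$. By Markov's inequality, $\cost_T(F)\le2K$ with probability at least $1/2$. By~\eqref{eq:p} and~\eqref{eq:conc}, each of the four events
\[
\|\bar p_u\|_1>32K,\qquad \|p_{T,u}-\bar p_u\|_2>\theta/2\qquad(u=w,w')
\]
has probability at most $1/16$. So with probability at least $1/4$ the table has cost at most $2K$ and none of these events occurs.

In that case both lists have at most $64K/\theta$ elements. Take $\pi$ from Lemma~\ref{lem:heavy}, and note that $w,w'\in N(T)$. The block of $\pi$ is nonempty, so $\pi$ is a restriction of an element of some $\Sigma_v$. It therefore satisfies the equation on $ww'$. For $u=w,w'$, monotonicity of influence gives $p_{T,u}(\pi(u))\ge\theta$, and so $\pi(u)\in\mathcal L_u$.

Finally, let every site choose an independent uniform label from its list, or any label if the list is empty. The edge $ww'$ is uniform in $E$. So the expected fraction of satisfied equations is at least $\frac14(\theta/64K)^2=4\rho$.
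\end{proof}

\begin{remark}\label{rem:unsigned}
Rule (ii) is where negative edges enter, and it cannot be dropped. Choose an independent random sign $c_v$ for each observer. The function $h((c_v)_{v\in U})$ obeys rule (i) and has expected cost less than $3$ for every $\beta$. The constraint graph thus always has sparse cuts when its signs are ignored.
\end{remark}

\section{The lower bounds}\label{sec:lower}

\subsection{Graphs of degree three}

We first convert the weighted constraints into a graph, keeping track of locality.

\begin{proposition}\label{prop:graph}
There are an absolute constant $c_0>0$, bounded integers $M,M'$, and for each $\beta$ a simple graph $G_\beta$ of maximum degree $3$ on a fixed set of $n=M'm$ vertices, such that the following hold.
\begin{enumerate}
\item The adjacency list of each vertex is determined by a fixed set of at most $M'$ entries of $\beta$.
\item Every labeling $x$ gives a bipartition $z(x)$ in which the side of each vertex depends on the labels of at most $M'$ sites. The number of uncut edges is a sum of $m$ terms. Each term depends on the labels of a set of at most $M'$ sites, and is at most $4M$ if $x$ satisfies all equations inside that set.
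\item If $\val(\beta)\le3\rho$, then $\uncut(G_\beta)\ge c_0KMm$.
\end{enumerate}
\end{proposition}
\begin{proof}
Each table gives rise to boundedly many triples. So $\cost_T$ is the violated weight in a list of at most $M$ equality constraints between literals, where $M$ and the weights are bounded independently of $\beta$. For every top face, replace each constraint of weight $\omega$ by $\lceil M\omega\rceil$ unweighted copies. The number of violated copies lies between $M\cost_T$ and $M(\cost_T+1)$. Each copy says that two variables are equal or that they are different. A variable $(U,\pm g,h)$ is used only by top faces that contain $U$, so it occurs boundedly many times.

Next we reduce degrees as in~\cite{PaY}. Give each occurrence of a variable its own node. Join the nodes of one variable by equalities along a graph with edge expansion at least $1$ and maximum degree at most an absolute constant $d_0$. Moving all these nodes to their majority value never increases the number of violations, so the optimum is unchanged.

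Then replace every node by a path of $d_0+1$ nodes joined by equalities, with at most one of its old constraints at each new node. This lowers the optimum by a factor of at most $d_0+1$. Finally, replace each equality by a path of length $2$ and each inequality by a path of length $3$. Such a path can be cut completely if its constraint holds, and otherwise the best choice leaves one edge uncut. The result is $G_\beta$. Item 3 follows from Proposition~\ref{prop:sound}, with $c_0=1/(d_0+1)$.

For item 2, give all nodes that come from one variable its value under $F^x$, and extend optimally along the new paths by a fixed rule. The uncut edges correspond to the violated copies. Those of the top face $(w,w',T)$ depend only on the labels in $\bigcup_{v\in T}N(v)$. Lemma~\ref{lem:complete} gives the bound $4M$.

For item 1, assign each variable to the first top face that contains $U$, and each constraint to its own top face. Name every vertex of $G_\beta$ by the top face of the object that created it and an index in $[M']$. Leave unused names isolated, and make all choices by fixed local rules. An adjacency list then depends only on the entries of $\beta$ within bounded distance of one top face in the complex. There are boundedly many such entries, and we take $M'$ large enough.
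\end{proof}

For the rest of the paper choose $K\ge4C/c_0$ and put $\e=4M/M'$. By Proposition~\ref{prop:graph},
\begin{equation}\label{eq:gap}
\val(\beta)=1\ \Longrightarrow\ \uncut(G_\beta)\le\e n,\qquad
\val(\beta)\le3\rho\ \Longrightarrow\ \uncut(G_\beta)\ge C\e n .
\end{equation}
Note also that $m_0\ge\rho^2n/(4\Delta M')=\Omega(n)$.

\subsection{Query complexity (Proof of Theorem~\ref{thm:query})}

\begin{proof}
Consider an algorithm with $Q\le m_0/(2M')$ queries. Its acceptance probability is a sum of terms, each depending on at most $2Q$ adjacency lists. For a randomized algorithm this follows by summing over the leaves of its decision trees. For a quantum algorithm it is the polynomial method~\cite{BBCMW}. On input $G_\beta$, each term depends on at most $m_0$ entries of $\beta$.

By item 2 of Lemma~\ref{lem:base}, the expected acceptance probability is the same for $\beta=Ax$ with $x$ uniform as for uniform $\beta$. If the algorithm is correct, then by~\eqref{eq:gap} and item 3 of that lemma the first expectation is at least $2/3$ and the second is at most $1/3+2^{-|E|}$. This is a contradiction.
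\end{proof}

\subsection{Clustering oracles (Proof of Theorem~\ref{thm:oracle})}

\begin{proof}
Apply Theorem~\ref{thm:query} with ratio $12C$ to graphs $G$ on $N$ vertices. Define a signed graph $G'$ on the $n=2N$ vertices $(u,\pm)$. For each edge $uv$ of $G$, add the positive edges $(u,+)(v,-)$ and $(u,-)(v,+)$. For each $u$, add the negative edge $(u,+)(u,-)$. The maximum degree is at most $4$, and a query to $G'$ costs one query to $G$.

A bipartition $z$ of $G$ with $c$ uncut edges gives the clusters $\{(u,z_u)\}$ and $\{(u,-z_u)\}$. They have equal size and $2c$ disagreements.

Conversely, take any clustering of $G'$ with $c'$ disagreements, and order its clusters. Put $z_u=+1$ if the cluster of $(u,+)$ comes before that of $(u,-)$, and $z_u=-1$ otherwise. An edge $uv$ is cut unless one of its two positive edges, or the negative edge at $u$, is a disagreement. Hence $\uncut(G)\le3c'$.

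If $\uncut(G)\le\e N$, the oracle's clustering therefore has at most $C\e n$ disagreements with probability at least $9/10$. If $\uncut(G)\ge12C\e N$, every clustering has at least $2C\e n$ disagreements. We can estimate the number of disagreements within $\e n/3$, with probability $9/10$, by calling the oracle on $O(1/\e^2)$ random vertices and their neighbors. This distinguishes the two cases with $P+O((Q+1)/\e^2)$ queries. By Theorem~\ref{thm:query}, $P+Q=\Omega(n)$.
\end{proof}

\subsection{Sum-of-squares (Proof of Theorem~\ref{thm:sos})}

\begin{proof}
Fix $\beta$ with $\val(\beta)\le3\rho$, so that $\uncut(G_\beta)\ge C\e n$. We first build a functional on labelings, following~\cite{Gri,Sch}. For an $\F$-linear form $u$ in $x$, let $|u|$ be the number of sites on which it depends. Let $\chi_u(x)=(-1)^{\Tr u(x)}$, where $\Tr:\F\to\F_2$ is the trace. Put $\ell_0=m_0/(8\Delta)$.

Call a form with $|u|\le\ell_0$ \emph{derivable} if $u(x)=\langle y,Ax\rangle$ for some $y$ with $|y|\le m_0$. By item 1 of Lemma~\ref{lem:base}, any such $y$ has $|y|\le2\Delta\ell_0=m_0/4$. The same item, applied to the difference of two such vectors, shows that $y$ is unique. On the span of the characters with $|u|\le\ell_0$ define
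\[
\Lambda(\chi_u)=\begin{cases}(-1)^{\Tr\langle y,\beta\rangle}&\text{if $u$ is derivable from $y$,}\\ 0&\text{otherwise.}\end{cases}
\]
Then $\Lambda(1)=1$. If $u,u'$ are derivable from $y,y'$ and $|u+u'|\le\ell_0$, then $u+u'$ is derivable from $y+y'$.

It follows that ``$u+u'$ is derivable'' is an equivalence relation on forms with $|u|\le\ell_0/2$. The matrix $\Lambda(\chi_u\chi_{u'})$ vanishes between different classes. On the class of $u_0$ it equals $\Lambda(\chi_{u+u_0})\Lambda(\chi_{u'+u_0})$. It is therefore positive semidefinite.

In particular, on functions of a fixed set $S$ of at most $\ell_0/2$ sites, $\Lambda$ is the expectation under a probability distribution. For an edge $e\subseteq S$ and every $c\in\F$, the character of the form $c(Ax)_e$ has expectation $(-1)^{\Tr(c\beta_e)}$. So this distribution is supported on labelings that satisfy all equations inside $S$.

Now set $\pE f=\Lambda\big(f(z(x))\big)$, with $z(x)$ from Proposition~\ref{prop:graph}. A monomial of degree $j$ in $z$ depends on at most $jM'$ sites. Hence $\pE$ is a pseudo-expectation of degree $\lfloor\ell_0/M'\rfloor=\Omega(n)$. By the previous paragraph, each of the $m$ terms in item 2 of Proposition~\ref{prop:graph} has value at most $4M$ under $\Lambda$. The total is at most $4Mm=\e n$.
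\end{proof}

\begin{thebibliography}{99}\small
\bibitem{ABS} S.~Arora, B.~Barak, D.~Steurer. Subexponential algorithms for Unique Games and related problems. FOCS 2010.
\bibitem{BBCMW} R.~Beals, H.~Buhrman, R.~Cleve, M.~Mosca, R.~de Wolf. Quantum lower bounds by polynomials. J. ACM, 2001.
\bibitem{BOT} A.~Bogdanov, K.~Obata, L.~Trevisan. A lower bound for testing 3-colorability in bounded-degree graphs. FOCS 2002.
\bibitem{CKKMP} A.~Chiplunkar, M.~Kapralov, S.~Khanna, A.~Mousavifar, Y.~Peres. Testing graph clusterability: algorithms and lower bounds. FOCS 2018.
\bibitem{DD} Y.~Dikstein, I.~Dinur. Agreement testing theorems on layered set systems. FOCS 2019.
\bibitem{DFHT} I.~Dinur, Y.~Filmus, P.~Harsha, M.~Tulsiani. Explicit SoS lower bounds from high-dimensional expanders. ITCS 2021.
\bibitem{DK} I.~Dinur, T.~Kaufman. High dimensional expanders imply agreement expanders. FOCS 2017.
\bibitem{Fri} E.~Friedgut. Boolean functions with low average sensitivity depend on few coordinates. Combinatorica, 1998.
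\bibitem{GKLMS} G.~Gluch, M.~Kapralov, S.~Lattanzi, A.~Mousavifar, C.~Sohler. Spectral clustering oracles in sublinear time. SODA 2021.
\bibitem{GR} O.~Goldreich, D.~Ron. A sublinear bipartiteness tester for bounded degree graphs. Combinatorica, 1999.
\bibitem{Gri} D.~Grigoriev. Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. Theoret. Comput. Sci., 2001.
\bibitem{GLL} T.~Gur, N.~Lifshitz, S.~Liu. Hypercontractivity on high dimensional expanders. STOC 2022.
\bibitem{HHMOW} J.~H\aa stad, S.~Huang, R.~Manokaran, R.~O'Donnell, J.~Wright. Improved NP-inapproximability for 2-variable linear equations. Theory of Computing, 2017.
\bibitem{HL} M.~Hopkins, T.-C.~Lin. Explicit lower bounds against $\Omega(n)$-rounds of sum-of-squares. FOCS 2022.
\bibitem{JK} A.~Jha, A.~Kumar. A sublinear time tester for Max-Cut on clusterable graphs. ICALP 2024.
\bibitem{KKL} J.~Kahn, G.~Kalai, N.~Linial. The influence of variables on Boolean functions. FOCS 1988.
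\bibitem{KK} M.~Kapralov, E.~Kochetkova. Sublinear time clustering: taming random walks in arbitrary noise. arXiv:2612.37239.
\bibitem{KKW} M.~Kapralov, E.~Kochetkova, W.~Wrzos-Kaminska. Spectral clustering in birthday paradox time. arXiv:2601.05883.
\bibitem{KO} T.~Kaufman, I.~Oppenheim. Construction of new local spectral high dimensional expanders. STOC 2018.
\bibitem{KM} S.~Khot, D.~Moshkovitz. NP-hardness of approximately solving linear equations over reals. STOC 2011.
\bibitem{MOO} E.~Mossel, R.~O'Donnell, K.~Oleszkiewicz. Noise stability of functions with low influences: invariance and optimality. Ann. of Math., 2010.
\bibitem{OD} R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem{OAIa} OpenAI. Constant-factor hardness of uniform sparsest cut. Preprint, github.com/openai/math, 2026.
\bibitem{OAIb} OpenAI. A direct proof of optimal Max-Cut hardness. Preprint, github.com/openai/math, 2026.
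\bibitem{OAIc} OpenAI. Near-square-root logarithmic integrality gaps for uniform sparsest cut. Preprint, github.com/openai/math, 2026.
\bibitem{PaY} C.~Papadimitriou, M.~Yannakakis. Optimization, approximation, and complexity classes. J. Comput. Syst. Sci., 1991.
\bibitem{PY} P.~Peng, Y.~Yoshida. Sublinear-time algorithms for Max Cut, Max E2Lin$(q)$, and Unique Label Cover on expanders. SODA 2023.
\bibitem{Sch} G.~Schoenebeck. Linear level Lasserre lower bounds for certain $k$-CSPs. FOCS 2008.
\bibitem{SP} R.~Shen, P.~Peng. A sublinear-time spectral clustering oracle with improved preprocessing time. NeurIPS 2023.
\bibitem{SS} M.~Sipser, D.~Spielman. Expander codes. IEEE Trans. Inf. Theory, 1996.
\bibitem{Tul} M.~Tulsiani. CSP gaps and reductions in the Lasserre hierarchy. STOC 2009.
\bibitem{Yos} Y.~Yoshida. Lower bounds on query complexity for testing bounded-degree CSPs. CCC 2011.
\end{thebibliography}
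\end{document}
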